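# The number of partitions needed for variable screening and selection in Gaussian Markov designs

Claude

*Autonomous unpublished manuscript*

## Summary

Partition-based screening analyses groups of covariates separately and combines the results over several partitions. Its existing guarantees assume that every active covariate remains visible within its group. We remove this assumption for generalized linear models with a sub-Gaussian response and well-conditioned Gaussian covariates that are Markov with respect to a given graph of bounded degree. In its place we require that each edge lie inside a group. This condition is necessary and sufficient for the groupwise distributions to identify the signs of the coefficients.

For finite-range dependence on a large $d$-dimensional lattice, with groups of bounded size, there is an exact threshold $K_d$ for the number of partitions. With $K_d$ partitions, sure screening and exact selection are possible for coefficients of order $(n^{-1}\log p)^{1/2}$. With fewer, a sure screening rule that judges each covariate from its own groups must retain a positive fraction of all covariates, and we determine the order of that fraction. Moreover, in the linear model, no combination of the groupwise least squares summaries then selects consistently. We prove that $K_d=2,3,3,4,4,4,4$ for $d=1,\ldots,7$ and that $d^{1/2}<K_d\le\{1+o(1)\}(2d)^{1/2}$.

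**Keywords:** Faithfulness; Gaussian Markov random field; Partition; Spatial variable screening; Sure screening.

## 1. Introduction

When covariates vastly outnumber observations, an analysis often starts by discarding most of them. Marginal screening (Fan & Lv, 2008; Fan & Song, 2010) does this cheaply, but it needs faithfulness: correlations must not cancel the effect of an active covariate (Genovese et al., 2012). Remedies include conditioning on known predictors (Barut et al., 2016), sequential fitting (Wang, 2009) and use of the covariance structure (Jin et al., 2014; He et al., 2019).

Kang et al. (2017) proposed fitting one model to each group of a partition, and combining several partitions, such as brain atlases, when none is clearly best. Their Theorem 6 gives sure screening if one of the partitions satisfies a within-group faithfulness condition. That condition involves the unknown coefficients. It does not tell the analyst which partitions to use, or how many.

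A small example shows the difficulty. Let $X_1$ and $X_2$ be neighbouring standard normal voxels with correlation $1/2$, independent of the other voxels, and let $Y=2X_2-X_1+\varepsilon$. Then $Y$ is independent of $(X_1,X_3,\ldots,X_p)$. If every partition separates the two voxels, the groups containing the active covariate $X_1$ carry no information about $Y$.

For Gaussian Markov designs we show that separated neighbours are the only obstruction to sure screening. We then ask how many partitions of a lattice are needed so that no neighbours are separated by all of them. Placing the whole neighbourhood of every site inside one group would require $d+1$ partitions, by Lebesgue's covering theorem; see Chen et al. (2026b, Lemma 18). The statistical problem needs fewer. Three partitions suffice for a volume, four suffice up to dimension seven, and the general order is $d^{1/2}$.

The closest geometric results concern covering a general finite metric space by $k$ trees. Chen et al. (2025, 2026a) proved lower bounds with exponents $2^{-(k-1)}$ and $(k-1)^{-2}$. Petruschka et al. (2026) matched the latter up to a constant factor, by reducing $k$ trees that each serve whole points to $O(k^{1/2})$ trees that serve pairs. Thus a square-root saving is known in that setting, although tree covers of $\mathbb R^d$ with constant distortion need $d$ trees (Chen et al., 2026b). Our geometric contribution is the single-scale Euclidean problem, which we solve exactly for $d\le7$ and within an asymptotic factor $2^{1/2}$ in general.

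## 2. Groupwise screening and combined selection

We observe $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and $p\ge2$. Given $X$, the response has density

$$\exp[\{y\eta-b(\eta)\}/\phi+A(y,\phi)],\qquad \eta=\beta_0+X^{\rm T}\beta, \tag{1}$$

with a possibly unknown dispersion $\phi$. Write $\mathcal M=\{j:\beta_j\ne0\}$ and $\beta_{\min}=\min_{j\in\mathcal M}|\beta_j|$.

Prior knowledge is a graph $H$ on $\{1,\ldots,p\}$, whose edges are the pairs that may be conditionally dependent. Let $B_j$ consist of $j$ and its neighbours, and put $\Delta=\max_j|B_j|$. We are also given $K$ partitions of the covariates, fixed before the sample is seen. Let $\mathcal U_j$ be the union of the $K$ groups containing $j$, and put $u=\max_j|\mathcal U_j|$.

**Definition 1.** Covariate $j$ is *exposed* if $B_j\not\subset\mathcal U_j$. The set of exposed covariates is $\mathcal E$.

We consider two classes of procedures.

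A *groupwise rule* gives covariate $j$ a score that is an arbitrary function of the observations on $(Y,X_{\mathcal U_j})$. It retains either the covariates whose scores reach a fixed threshold or a fixed number with the highest scores, ties being broken by index. The plain, goodness-of-fit adjusted and combined statistics of Kang et al. (2017) are scores of this kind.

A *combination rule* is an arbitrary function of the sample cross-product matrices of $(1,X_g,Y)$, where $g$ ranges over all groups of all partitions. These matrices determine every groupwise least squares fit and its estimated covariance matrix.

Let $E_n$ denote the sample mean, $\hat c=E_n(XY)$ and $S=E_n(XX^{\rm T})$. We use the groupwise rule

$$\widehat{\mathcal M}_\gamma=\mathcal E\cup\Big\{j\notin\mathcal E:\max_{l\in B_j}|\hat c_l|\ge\gamma\Big\}. \tag{2}$$

For selection we use

$$\hat t_j=\big(S_{B_jB_j}^{-1}\hat c_{B_j}\big)_j. \tag{3}$$

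A combination rule can compute (3) whenever any two members of $B_j$ share a group. No single group has to contain $B_j$.

## 3. Sure screening properties

Write $\Omega=\Sigma^{-1}$, where $\Sigma$ is the covariance matrix of $X$. We use the following conditions.

*Condition 1.* The vector $X$ is $N(0,\Sigma)$ with unit variances, and the eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$.

*Condition 2.* If $l\notin B_j$, then $\Omega_{jl}=0$.

*Condition 3.* We have $E\exp(Y^2/\sigma^2)\le2$, and $\theta=E\{b''(\eta)\}$ satisfies $0<\theta_0\le\theta<\infty$.

Throughout, $\kappa\ge2$, and $\sigma$ and $\theta_0$ are such that Condition 3 holds when $\eta\sim N(0,1)$, for some fixed $\phi$. Linear and logistic regression admit such constants. All proofs are in the Supplementary material below.

**Theorem 1.** *For the class of models satisfying Conditions 1–3, the following are equivalent.*

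(i) *No covariate is exposed.*

(ii) *In every model, each active covariate lies in a group $g$ for which $X_g$ is not independent of $Y$.*

(iii) *Any two models that give the same law to $(Y,X_g)$ for every group $g$ have the same sign vector ${\rm sgn}(\beta)$.*

Sufficiency rests on the identity $\Omega E(XY)=\theta\beta$, familiar from Li & Duan (1989) and related to the innovated transform of Hall & Jin (2010). It also uses uniqueness in covariance selection (Dempster, 1972); see Vinci et al. (2019) for partially observed covariance matrices.

The next two results show that $|\mathcal E|$ essentially determines the smallest model that a groupwise rule can return.

**Theorem 2.** *Assume Conditions 1–3 and $\log p\le n$. There is an absolute constant $C_0$ such that, if $\gamma\ge C_0\sigma(n^{-1}\log p)^{1/2}$ and $\beta_{\min}\ge2\kappa\Delta^{1/2}\gamma/\theta_0$, then with probability at least $1-1/p$,*

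$$\mathcal M\subset\widehat{\mathcal M}_\gamma,\qquad |\widehat{\mathcal M}_\gamma|\le|\mathcal E|+4\Delta\kappa\sigma^2\gamma^{-2}.$$

**Theorem 3.** *Fix $\Sigma$ satisfying Conditions 1 and 2, with $b_0=\min_l\min_{j\in B_l}|\Omega_{jl}|\Omega_{ll}^{-1/2}>0$. Consider the models with this $\Sigma$ that satisfy Condition 3, $|\mathcal M|\le\Delta$ and $\beta_{\min}\ge b_0$. If a groupwise rule retains $\mathcal M$ with probability at least $1-\alpha$ in each of them, then in one of them its expected size is at least $(1-\alpha)|\mathcal E|-u$.*

Theorem 3 holds for every $n$, and both the rule and the partitions may depend on $\Sigma$. Every graph admits such a $\Sigma$ with $b_0\ge1/(6\Delta)$.

For selection, put $\tau=\max_j(\sum_{l\notin B_j}\Omega_{jl}^2)^{1/2}$, which is zero under Condition 2.

**Theorem 4.** *Assume Conditions 1 and 3. There is an absolute constant $C_1$ such that, if $n\ge C_1\kappa^2\Delta^2\log p$, then with probability at least $1-1/p$,*

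$$\max_j|\hat t_j-\theta\beta_j|\le\delta_n=C_1\kappa\sigma(n^{-1}\Delta\log p)^{1/2}+\sigma\kappa^{1/2}\tau.$$

*On this event, ${\rm sgn}(\hat t_j)I(|\hat t_j|>\delta_n)={\rm sgn}(\beta_j)$ for all $j$, provided that $\beta_{\min}>2\delta_n/\theta_0$.*

The order $(n^{-1}\log p)^{1/2}$ cannot be improved even with the full data (Wainwright, 2009). A single exposed covariate creates a barrier that does not decrease with $n$.

**Theorem 5.** *Suppose that $j$ is exposed. There are two normal linear models satisfying Conditions 1–3, each with $|\mathcal M|\le2$ and $\beta_{\min}\ge(16u)^{-1/2}$, such that $j$ is active in exactly one. For every $n$, any combination rule testing between them has error probabilities whose sum is at least $1/2$.*

For fixed $K$ and groups of size $n^{1/2}$, as suggested by Kang et al. (2017), the undetectable coefficient has order $n^{-1/4}$.

## 4. Spatial partitions

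### 4.1. The covering exponent

The value of $K$ partitions is governed by one integer. Let $\mathbb S_N=\{z\in[0,1]^N:\sum_iz_i=1\}$.

**Definition 2.** A *$(K,N)$-labelling* is a map $\lambda:\mathbb S_N\to\{1,\ldots,N\}^K$ with two properties:

(a) $z_{\lambda_k(z)}>0$ for all $z$ and $k$;

(b) for some $\epsilon>0$, whenever $\|z-z'\|_1\le\epsilon$ there is a $k$ with $\lambda_k(z)=\lambda_k(z')$.

The *covering exponent* $\nu(K)$ is the largest $N$ for which a labelling exists. Put $K_d=\min\{K:\nu(K)>d\}$.

A labelling can be restricted to a face or given a repeated coordinate. Hence labellings exist for all $N\le\nu(K)$, and $\nu$ is nondecreasing.

**Theorem 6.** *We have $\nu(1)=1$, $\nu(2)=2$, $\nu(3)=4$ and $\nu(4)=8$. Moreover, $\nu(K)\le K(K-1)$ for $K\ge2$, and $\nu(K)\ge\{1/2-o(1)\}K^2$ as $K\to\infty$. Consequently*

$$K_1=2,\quad K_2=K_3=3,\quad K_4=\cdots=K_7=4,\qquad d^{1/2}<K_d\le\{1+o(1)\}(2d)^{1/2}.$$

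### 4.2. The threshold on a lattice

Index the covariates by $\{1,\ldots,q\}^d$, so that $p=q^d$, and measure distances in the maximum norm. Let $H$ join the sites at distance at most $r$, where $r$ is a positive integer. In this subsection $c$ and $C$ are positive constants depending only on $d,r,K,\kappa,\sigma$ and $\theta_0$. Theorem 6 and the following theorem form our main result.

**Theorem 7.** (i) *Let $K\ge K_d$. There are $K$ partitions, determined by the locations alone, such that any two sites within distance $2r$ share a group. The groups have diameter at most $C_dr$, where $C_d$ depends only on $d$. Suppose also that Conditions 1–3 hold, $n\ge C\log p$ and $\beta_{\min}\ge C(n^{-1}\log p)^{1/2}$. Then, with suitable thresholds and probability at least $1-2/p$, rule (2) contains $\mathcal M$ and has size at most $Cn/\log p$, and the combination rule based on (3) recovers ${\rm sgn}(\beta)$.*

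(ii) *Let $K<K_d$, let $\ell$ be a positive integer and let $q\ge C\ell$. The minimum of $|\mathcal E|$ over $K$ partitions with groups of diameter at most $\ell$ satisfies*

$$c\,p\,\ell^{-\nu(K)}\le\min|\mathcal E|\le C\,p\,\ell^{-\nu(K)}.$$

*The lower bound also holds for groups of arbitrary shape with at most $\ell$ members.*

To express part (ii) as a false selection rate, consider the models satisfying Conditions 1–3 with $\beta_{\min}\ge1/(6\Delta)$. Let $R$ be the infimum of the worst-case expected fraction of covariates retained. The infimum is over $K$ partitions with groups of diameter at most $\ell$, and over groupwise rules that retain $\mathcal M$ with probability at least $1/2$ in every such model.

**Corollary 1.** *Fix $K<K_d$ and $\ell$, and let $n,q\to\infty$ with $\log p=o(n)$. Then*

$$c\ell^{-\nu(K)}\le\liminf R\le\limsup R\le C\ell^{-\nu(K)}.$$

*Also, for large $q$, every combination rule based on such partitions misidentifies $\mathcal M$ with probability at least $1/4$ in some linear model satisfying Conditions 1–3, with $|\mathcal M|\le2$ and $\beta_{\min}\ge\{16K(\ell+1)^d\}^{-1/2}$.*

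Thus, below the threshold, the exponent in the best false selection rate grows quadratically with the number of partitions.

### 4.3. Dependence of unbounded range

The number $K_d$ does not depend on $r$. Suppose that Condition 2 is replaced by $|\Omega_{jl}|\le A_0\exp(-a_0\|j-l\|_\infty)$, with $a_0>0$. Taking $r$ to be a large multiple of $\log n$ gives $\tau\le n^{-1/2}$. By Theorems 4 and 7, $K_d$ partitions with groups of diameter $O(\log n)$ then recover ${\rm sgn}(\beta)$ with probability at least $1-1/p$, provided that

$$n\ge C'(\log n)^{2d}\log p,\qquad \beta_{\min}\ge C'\{n^{-1}(\log n)^d\log p\}^{1/2}.$$

Here $C'$ does not depend on $n$ or $p$.

## 5. Application to volumetric images

When $d=3$, the best false selection rate is of order $\ell^{-1}$ with one partition and $\ell^{-2}$ with two. Three partitions can leave no voxel exposed, and they can be written down explicitly.

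For $k=1,2,3$, divide $\mathbb Z^3$ into cubes by placing walls, along each axis, at the values congruent to $5rk+1/2$ modulo $15r$. A *junction* is a point whose three coordinates are wall values of three different partitions. For a voxel at distance less than $2r$ from a junction, let $y_k$ be its signed distance from the wall of partition $k$ through that junction. If $y_1y_2y_3<0$, choose a $k$ minimizing $|y_k|$. In partition $k$ only, move the voxel to the cube on the other side of that wall.

**Proposition 1.** *After these moves, any two voxels within distance $r$ share a group, and every group has diameter less than $19r$.*

These partitions suffice for rule (2). Using $2r$ in place of $r$ also permits (3). Both procedures use only local cross-products, so the groups may contain more than $n$ voxels.

## 6. Discussion

The results have several limits. First, we have not determined the leading constant of $K_d$, and the general construction gives no useful bound on $C_d$. Second, the covariates are Gaussian and a graph containing their dependence graph is known. Third, on a general graph our selection procedure needs neighbours of a common vertex to share a group, which is more than Theorem 1 requires for identification. On lattices the two requirements need the same number of partitions.

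The lower bounds concern the two classes of §2. A rule that inspects groups not containing $j$ can escape Theorem 3, though Theorem 5 still applies if it uses only groupwise cross-products. Methods that regroup the covariates after seeing the sample, or that refit on the joint data, lie outside both classes.

## Supplementary material

### S1. Proofs of Theorems 1–4

Write $\bar c=E(XY)$. Gaussian integration by parts gives $\bar c=E\{Xb'(\eta)\}=\theta\Sigma\beta$, so

$$\Omega\bar c=\theta\beta. \tag{4}$$

*Proof of Theorem 1.* Assume (i). If $\beta_j\ne0$, then (4) and Condition 2 give an $l\in B_j$ with $\bar c_l\ne0$. Some group contains $j$ and $l$, which proves (ii).

Two models as in (iii) have the same $\bar c$. Their covariance matrices $\Sigma$ and $\Sigma'$ agree on the diagonal and on the edges, and $\Omega-\Omega'$ vanishes elsewhere. Hence

$$0={\rm tr}\{(\Sigma-\Sigma')(\Omega'-\Omega)\}=\sum_i(a_i+a_i^{-1}-2),$$

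where the $a_i>0$ are the eigenvalues of $\Sigma^{1/2}\Omega'\Sigma^{1/2}$. Thus $\Sigma=\Sigma'$, and (4) gives (iii).

Conversely, suppose that the edge $\{j,l\}$ lies in no group. Let ${\rm corr}(X_j,X_l)=\rho=\pm1/2$, let all other correlations vanish, and put $\eta=(X_l-\rho X_j)/(1-\rho^2)^{1/2}$. Then $\eta$ is standard normal and independent of $X_{-l}$, so (ii) fails at $j$. Every group omits $j$ or $l$, and in either case the law of $(\eta,X_g)$ does not depend on the sign of $\rho$. The sign of $\beta_j$ does, so (iii) fails. ∎

*Proof of Theorem 2.* Products of sub-Gaussian variables are subexponential. Bernstein's inequality (Vershynin, 2018, §2.8) and a union bound give $\|\hat c-\bar c\|_\infty\le\gamma/2$ with probability at least $1-1/p$.

A row of $\Omega$ has $L_1$-norm at most $\kappa\Delta^{1/2}$. By (4), each $j\in\mathcal M$ therefore has an $l\in B_j$ with $|\bar c_l|\ge2\gamma$, so $j$ is retained.

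Also, $\|\bar c\|^2\le\kappa\bar c^{\rm T}\Omega\bar c\le\kappa E(Y^2)\le\kappa\sigma^2$. At most $4\kappa\sigma^2\gamma^{-2}$ indices have $|\bar c_l|\ge\gamma/2$, and each belongs to at most $\Delta$ of the sets $B_j$. ∎

*Proof of Theorem 3.* Let $P_l$ be the model with $\eta=(\Omega X)_l\Omega_{ll}^{-1/2}$. Its active set is $B_l$, and $\beta_{\min}\ge b_0$. Here $\eta$ is standard normal and independent of $X_{-l}$. Hence the law of $Y$ is the same under every $P_l$. Let $P_*$ give $Y$ this law and make it independent of $X\sim N(0,\Sigma)$. Then $(Y,X_{-l})$ has the same law under $P_l$ and $P_*$.

For each $j\in\mathcal E$ choose $l\in B_j\setminus\mathcal U_j$. Under $P_l$, the rule retains $j$ with probability at least $1-\alpha$.

For a threshold rule, this probability is unchanged under $P_*$. It is also unchanged under $P_1$ if $j\notin\mathcal U_1$. Summing over these $j$ gives an expected size of at least $(1-\alpha)(|\mathcal E|-u)$ under $P_1$.

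Suppose instead that the rule keeps $m_0$ covariates. If it keeps $j$, then fewer than $m_0$ indices outside $\mathcal U_l$ outrank $j$. This event depends only on $(Y,X_{-l})$, and it implies that $j$ has rank at most $m_0+u$. Summing its $P_*$-probability over $j\in\mathcal E$ gives $(1-\alpha)|\mathcal E|\le m_0+u$. ∎

For the remark following Theorem 3, let $A_H$ be the adjacency matrix of $H$. The eigenvalues and diagonal entries of $\{I+A_H/(3\Delta)\}^{-1}$ lie in $[3/4,3/2]$. Rescaling to unit variances gives eigenvalues in $[1/2,2]$ and $|\Omega_{jl}|\ge1/(4\Delta)$ for $j\in B_l$. Hence $b_0\ge1/(6\Delta)$.

*Proof of Theorem 4.* Fix $j$. Put $B=B_j$, $\xi=\Sigma_{BB}^{-1}\bar c_B$ and $e=Y-X_B^{\rm T}\xi$. Then $E(X_Be)=0$. Since $X_B^{\rm T}\xi$ is normal with variance at most $\sigma^2$, the sub-Gaussian norm of $e$ is at most an absolute multiple of $\sigma$.

By Bernstein's inequality, the following hold simultaneously for all $j$ with probability at least $1-1/p$, where $C_2$ is absolute:

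$$\|E_n(X_Be)\|_\infty\le C_2\sigma(n^{-1}\log p)^{1/2},\qquad \max_{l,l'}|S_{ll'}-\Sigma_{ll'}|\le C_2(n^{-1}\log p)^{1/2}.$$

The second bound and the assumption on $n$ give $\lambda_{\min}(S_{BB})\ge1/(2\kappa)$. Therefore

$$|\hat t_j-\xi_j|\le\|S_{BB}^{-1}E_n(X_Be)\|\le2C_2\kappa\sigma(n^{-1}\Delta\log p)^{1/2}.$$

Let $Z=(\Omega X)_j$. As ${\rm cov}(Z,X_l)=I(l=j)$, the projection of $Z$ onto the span of $X_B$ is $Z_B=(\Sigma_{BB}^{-1}X_B)_j$. Thus

$$E(Z-Z_B)^2\le{\rm var}\Big(\sum_{l\notin B}\Omega_{jl}X_l\Big)\le\kappa\tau^2.$$

By (4), $|\theta\beta_j-\xi_j|=|E\{Y(Z-Z_B)\}|\le\sigma\kappa^{1/2}\tau$. ∎

### S2. Proof of Theorem 5

Choose $l\in B_j\setminus\mathcal U_j$. Let $(X_j,Z)$ be standard bivariate normal with correlation $\rho$. Independently, let $Y$ and the $X_i$ with $i\ne j,l$ be independent standard normal variables. Put $X_l=(Y+Z)/2^{1/2}$. This is a normal linear model with

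$$\beta_j=-\frac{\rho}{2-\rho^2},\qquad\beta_l=\frac{2^{1/2}}{2-\rho^2},$$

and all other coefficients zero. The choices $\rho=0$ and $\rho=(4u)^{-1/2}$ satisfy the stated conditions.

Use boldface for data columns. Let $\Pi$ project onto the span of $\mathbf 1$, $\mathbf Y$ and the $\mathbf X_i$ with $i\in\mathcal U_j\setminus\{j\}$. It has rank at most $u+1$ and is independent of $(\mathbf X_j,\mathbf Z)$. A combination rule depends on $\mathbf X_j$ only through $\Pi\mathbf X_j$ and $\|(I-\Pi)\mathbf X_j\|$. We may reveal these two quantities together with all the other columns.

Condition on $\mathbf Y$ and the $\mathbf X_i$ with $i\ne j,l$. The components of $(\mathbf X_j,\mathbf Z)$ in the range of $\Pi$ are independent of those in its orthogonal complement. The former contribute at most $-\tfrac12(u+1)\log(1-\rho^2)$ to the Kullback–Leibler divergence from the model with $\rho=0$. The latter contribute the mutual information between $\|U\|$ and $V$, where $U$ and $V$ are standard normal vectors with coordinatewise correlation $\rho$.

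We bound this information using the expansion of Kibble (1941). Let $\varphi_0,\varphi_1,\ldots$ be the orthonormal Laguerre basis of polynomials in $\|U\|^2$. By averaging over rotations, $\varphi_k$ is orthogonal to every polynomial in $U$ of degree below $2k$. It is therefore a combination of Hermite polynomials of degree $2k$, so $E\{\varphi_k(U)\mid V\}=\rho^{2k}\varphi_k(V)$. By Parseval's identity, the likelihood ratio of $(\|U\|,V)$ has second moment $\sum_k\rho^{4k}=(1-\rho^4)^{-1}$ under independence. Jensen's inequality bounds the information by $-\log(1-\rho^4)$.

Since $\rho^2\le1/4$, the total divergence is at most

$$\tfrac23(u+1)\rho^2+\tfrac4{15}\rho^2\le2u\rho^2=\tfrac12.$$

Pinsker's inequality bounds the total variation distance by $1/2$. ∎

### S3. Upper bounds on the covering exponent

Compose a labelling with the Lipschitz map that sends $z$ to the normalization of $[\{z_i-1/(2N)\}_+]_{i=1}^N$. After reducing $\epsilon$, we may then assume

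$$z_{\lambda_k(z)}>1/(2N)>\epsilon. \tag{5}$$

*The bound $N\le K(K-1)$ for $K\ge2$.* Choose a finite continuous partition of unity $\{\psi_a\}$ on $\mathbb S_N$, with $\psi_a$ supported within distance $\epsilon/2$ of a point $z^a$. Put

$$\mu_{ki}(z)=\sum_a\psi_a(z)I\{\lambda_k(z^a)=i\}.$$

Any two of the vectors $\lambda(z^a)$ with positive weight at $z$ agree in some position, and each agrees with itself in $K$ positions. Hence $\sum_{k,i}\mu_{ki}^2>1$. Since $\sum_{k,i}\mu_{ki}=K$, some $\mu_{ki}$ exceeds $1/K$.

Normalizing $f_i=\sum_k(\mu_{ki}-1/K)_+$ thus gives a continuous map of $\mathbb S_N$ into itself. By (5), it sends every face into itself. Such a map is surjective, a standard consequence of Sperner's lemma. At some point all $N$ of the $f_i$ are therefore positive. For each $k$, at most $K-1$ of the $\mu_{ki}$ exceed $1/K$, which proves the bound.

*The bound $N\le2^{K-1}$.* We adapt the sign-vector idea of Chen et al. (2025). For $y\in\mathbb R^N$ with $\|y\|_1=1$, define $s_k(y)={\rm sgn}\{y_{\lambda_k(|y|)}\}$, where $|y|$ is taken coordinatewise. Then $s(-y)=-s(y)$. By (5), points within distance $\epsilon$ cannot have opposite sign vectors.

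Let $A_v$ be the closure of $\{y:s(y)=v\}$. Then $A_{-v}=-A_v$ and $A_v\cap A_{-v}=\emptyset$. For each pair $\pm v$ that occurs, consider the function ${\rm dist}(y,A_{-v})-{\rm dist}(y,A_v)$. These are at most $2^{K-1}$ continuous odd functions on an $(N-1)$-sphere, and they have no common zero. The Borsuk–Ulam theorem gives $N\le2^{K-1}$.

### S4. Exact values of the covering exponent

Take $\lambda_k(z)=k$ when $z_k>0$, and any index in the support of $z$ otherwise. This is an $(N,N)$-labelling, so $\nu(K)\ge K$. With §S3, this settles $K=1,2$.

**Lemma 1.** *Let $f_1,\ldots,f_J$ be left-continuous step functions on $(0,1)$. Form a word by writing $k$ at each jump of $f_k$, in order of occurrence and with ties ordered arbitrarily. Suppose that some permutation of $1,\ldots,J$ is not a subsequence of the word. Then there are values $g_k$ in the range of $f_k$ such that every $s$ satisfies $f_k(s)=g_k$ for some $k$.*

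*Proof.* Relabel so that the missing permutation is $1,\ldots,J$. Put $s_0=0$. Successively let $g_k=f_k(s_{k-1}+)$, and let $s_k$ be the first jump of $f_k$ after $s_{k-1}$. Then $f_k=g_k$ on $(s_{k-1},s_k]$. The points $s_1,\ldots,s_J$ cannot all exist. At the first failure, $f_k=g_k$ on the rest of the interval. Choose any remaining values arbitrarily. ∎

For nonempty sets $\omega_1,\ldots,\omega_K\subset\{1,\ldots,N\}$, let $F(\omega)$ be the corresponding face of the polytope $\mathbb S_N^K$. Its dimension is $\sum_k(|\omega_k|-1)$. Let $\mathcal I(\omega)$ be the simplicial complex on $\prod_k\omega_k$ whose simplices are the sets of vectors that pairwise agree in some position. Call a continuous map *carried* if it sends each face $F(\omega)$ of its domain into $\mathcal I(\omega)$.

A carried map $\Phi$ on the $(N-1)$-skeleton of $\mathbb S_N^K$ yields a labelling, as follows. The $j$-skeleton of a polytope is $(j-1)$-connected. By induction on faces, there is therefore a continuous map $\Psi$ on $\mathbb S_N$ that sends each $j$-dimensional face $F$ into the $j$-skeleton of $F^K$. Let $\lambda(z)$ be a vertex of largest barycentric weight in $\Phi\{\Psi(z)\}$. Property (a) follows from the carrying condition. The chosen weight is at least $N^{-K}$, so by uniform continuity this vertex has positive weight at every sufficiently close $z'$. This gives (b).

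We build $\Phi$ face by face. It extends over a $j$-dimensional face whenever $\mathcal I(\omega)$ is $(j-1)$-connected. If some $|\omega_k|=1$, then $\mathcal I(\omega)$ is a simplex.

For $(K,N)=(3,4)$, the only other size pattern is $(2,2,2)$. Here $\mathcal I(\omega)$ is the join of four pairs of points, which is a 3-sphere. Hence $\nu(3)=4$.

Now let $(K,N)=(4,8)$. Antolín Camarena & Carnero Bravo (2023, §4) prove that for three factors of sizes $(2,a,b)$, with $a,b\ge2$, the complex is homotopy equivalent to a wedge of 3-spheres. For sizes $(2,2,a,b)$, split the vertices according to the parity of their first two coordinates. This exhibits the complex as a join of two such wedges, so it is 6-connected.

The only remaining faces have sizes $(2,3,3,3)$, in some order, and dimension seven. All their proper faces have 6-connected complexes. Any two carried maps on the boundary of such a face are therefore homotopic, by the same face-by-face extension. It suffices to exhibit one carried map on the whole face, since the boundary map already constructed is then null-homotopic in $\mathcal I(\omega)$.

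Write this face as $[0,1]\times\mathbb S_3^3$. Give $\mathbb S_3^3$ its staircase triangulation, whose simplices are the chains of $\{1,2,3\}^3$ in the product order. A maximal chain has six steps, two in each coordinate. Its word omits a permutation: after the first occurrence of the letter that appears last, at most two occurrences of the other letters remain, so these cannot appear in both orders.

By Lemma 1, every simplex $T$ has a vector $g(T)$ that agrees somewhere with each of its vertices. We may take every entry of $g(T)$ to occur in that position in $T$, since other entries contribute no agreement.

Let $a_v(y)$ be the barycentric coordinates of $y\in\mathbb S_3^3$. Their maximum is at least $1/7$. Define probability vectors

$$P(y)\propto\sum_v\{a_v(y)-1/8\}_+\delta_v,\qquad P'(y)=8\int_0^{1/8}\delta_{g(\{v:a_v(y)>t\})}\,dt,$$

where $\delta_v$ is a unit mass. Both are continuous and supported on the vertices of the smallest face containing $y$. Each vector in the support of $P'(y)$ agrees somewhere with each vector in the support of $P(y)$. Therefore

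$$(x,y)\mapsto(1-x)\,\delta_0\otimes P(y)+x\,\delta_1\otimes P'(y)$$

is carried, and $\nu(4)=8$.

### S5. The quadratic lower bound on the covering exponent

Let $L_J$ be the length of the shortest word on $J$ letters that contains all permutations as subsequences. Kleitman & Kwiatkowski (1976) proved that $L_J\ge J^2-O(J^{7/4+a})$ for every $a>0$. We use only

$$L_J\ge\{1-o(1)\}J^2. \tag{6}$$

Our construction resembles the quorum systems of Maekawa (1985). Each point uses half its positions for labels of its own, and the other half to meet the labels of nearby points.

Let $K^*(N)\le N$ be the least $K$ admitting a $(K,N)$-labelling. Fix $\zeta\in(0,1/4)$ and an odd integer $h$ with $h^{1/2}\ge100\zeta^{-3}$. Let $J$ be the least multiple of $2^h$ with $N\le(1-4\zeta)J^2/2$, and let $M=\lceil Nh^{-1/2}\rceil$. We show that, for all large $N$,

$$K^*(N)\le J+K^*(M). \tag{7}$$

Iteration then gives

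$$K^*(N)\le\{2N/(1-4\zeta)\}^{1/2}(1-h^{-1/4})^{-1}+O(\log N).$$

Letting $\zeta\to0$ yields $K^*(N)\le\{1+o(1)\}(2N)^{1/2}$, which completes the proof of Theorem 6.

*Notation.* The *cuts* of $z\in\mathbb S_N$ are the $N-1$ partial sums $z_1+\cdots+z_i$, for $i<N$, counted with multiplicity. For $0<t<1$ put $Q_t(z)=\min\{i:z_1+\cdots+z_i\ge t\}$. This index lies in the support of $z$. As a function of $t$, it is left-continuous and jumps only at cuts. If no cut of $z$ is within distance $\|z-z'\|_1$ of $t$, then $Q_t(z')=Q_t(z)$.

Divide $[0,1)$ into $h$ equal segments, indexed modulo $h$. Divide the middle third of each into $J$ equal windows. Let $t(i,k,s)$ be the point at relative position $s\in(0,1)$ in window $k$ of segment $i$. Put $O_i=\{i+1,\ldots,i+(h-1)/2\}$. For $i\ne i'$, either $i'\in O_i$ or $i\in O_{i'}$. Attach a vector $\chi(k)\in\{0,1\}^h$ to each position $k\le J$, using all vectors equally often.

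Fix $M$ distinct markers in the middle third of each segment. Choose $0<\delta<1/(3h)$ so that the markers are more than $2\delta$ apart. Require the same of the points $t(i,k,s)$ with $s\in\{1,\ldots,N\}/(N+1)$. We now define the labels of a point $z$.

*Step 1: choose a type.* Call a segment light if it contains fewer than $M$ cuts. At least $h-h^{1/2}$ segments are light. For $b\in\{0,1\}$, let $V_{ib}$ count the cuts in windows $(i',k)$ with $i'\in O_i$ and $\chi_i(k)\ne b$. Each cut is counted at most $(h-1)/2$ times in $\sum_{i,b}V_{ib}$. Hence there is a pair $(i,b)$ with $i$ light and

$$V_{ib}\le\frac{N(h-1)}{4(h-h^{1/2})}\le(1+\zeta)N/4. \tag{8}$$

Choose one such pair as the type of $z$.

*Step 2: positions with $\chi_i(k)=b$.* There are $N$ offsets $s\in\{1,\ldots,N\}/(N+1)$ and only $N-1$ cuts. Choose an offset for which no $t(i,k,s)$ is within $\delta$ of a cut. Set $\lambda_k(z)=Q_{t(i,k,s)}(z)$ in these positions.

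*Step 3: positions with $\chi_i(k)\ne b$.* Call $a=(i',b')$ a target if $i'\in O_i$ and the middle third of segment $i'$ contains fewer than $M$ cuts. Position $k$ is eligible for $a$ if $\chi_i(k)\ne b$ and $\chi_{i'}(k)=b'$. There are $J/4$ eligible positions. Let $v_a$ count the cuts in their windows $(i',k)$, and put

$$\pi_a=16(1+\zeta)v_a/J^2+\zeta/h.$$

Since $v_a<Nh^{-1/2}$, we have $\pi_a\le11h^{-1/2}$.

The load of a position is the sum of $\pi_a$ over the targets for which it is eligible. Consider a uniformly chosen position with $\chi_i(k)\ne b$. By (8), its mean load is

$$\tfrac12\sum_a\pi_a\le(1+\zeta)^2(1-4\zeta)+\zeta/2\le1-\zeta.$$

The bits $\chi_{i'}(k)$ are independent, so the variance of the load is at most $\sum_a\pi_a^2/4\le6h^{-1/2}$. By Chebyshev's inequality, at most $\zeta J/32$ positions have load above one. Discard these positions.

Also discard every position having a window with more than $J^{3/2}$ cuts. There are fewer than $J^{1/2}$ of these. For large $J$, each target keeps at least $(1-\zeta/4)J/4$ eligible positions.

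Assign the remaining positions independently, each to at most one target, giving a position to target $a$ with probability $\pi_a$ whenever it is eligible. Let $J_a$ be the number of positions assigned to $a$, and let $T_a$ count the cuts in their windows in segment $i'$. Then $E(T_a)\le\pi_av_a$, ${\rm var}(J_a)\le J$ and ${\rm var}(T_a)\le J^{7/2}$. There are fewer than $h$ targets. For large $J$, Chebyshev's inequality therefore gives an assignment satisfying, for all $a$,

$$J_a\ge(1-\zeta/4)\pi_aJ/4-J^{2/3},\qquad T_a\le\frac{\pi_a^2J^2}{16(1+\zeta)}+J^{15/8}.$$

Now $\pi_a\ge\zeta/h$ and $(1-\zeta/4)^2(1+\zeta)>1$. By (6), $T_a<L_{J_a}$ once $J$ exceeds a bound depending only on $\zeta$ and $h$.

For each target, apply Lemma 1 to the functions $s\mapsto Q_{t(i',k,s)}(z)$, with $k$ assigned to that target. This gives labels with the following property:

$$\text{for every target }(i',b')\text{ and every }s,\text{ some }k\text{ has }\chi_{i'}(k)=b'\text{ and }\lambda_k(z)=Q_{t(i',k,s)}(z). \tag{9}$$

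Fill the unassigned positions with any index in the support of $z$.

*Step 4: the last $K^*(M)$ positions.* Let $w_m(z)$ be the distance from marker $m$ of segment $i$ to the nearest cut. These functions are Lipschitz. Since segment $i$ is light, their sum $W$ is at least $\delta$. Apply a fixed $(K^*(M),M)$-labelling satisfying (5) to $w/W$. In each position it selects a marker $t$ at distance more than $\delta/(2M)$ from all cuts. Use $Q_t(z)$ as the label.

*Verification.* Property (a) holds by construction. Let $z$ and $z'$ have types $(i,b)$ and $(i',b')$.

Suppose that $i=i'$. If $\|z-z'\|_1$ is below a fixed positive bound, Step 4 selects the same marker for both points in some position, and their quantiles at that marker agree.

Otherwise we may assume $i'\in O_i$ and $\|z-z'\|_1\le\delta$. Segment $i'$ is light for $z'$, and cuts move by at most $\delta$, so $(i',b')$ is a target for $z$. Let $s'$ be the offset chosen by $z'$. Whenever $\chi_{i'}(k)=b'$,

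$$\lambda_k(z')=Q_{t(i',k,s')}(z')=Q_{t(i',k,s')}(z).$$

By (9), the two label vectors agree in some position. This proves (b), and hence (7). ∎

### S6. Proofs of Theorem 7 and Corollary 1

*Construction.* Take a $(K,N)$-labelling satisfying (5), and a radius $r'$. For $i=1,\ldots,N$, consider the cubic grid with walls at $i\ell/N+\ell\mathbb Z$ along every axis. Let $w_i(j)$ be the distance from site $j$ to the walls of grid $i$. Put $W=\sum_iw_i$ and $D=2Nr'/\epsilon$.

If $W(j)<D$, make $j$ a singleton in every partition. Otherwise put $z(j)=w(j)/W(j)$. In partition $k$, group these sites according to the index $i=\lambda_k\{z(j)\}$ and the cube of grid $i$ containing $j$. All groups have diameter at most $\ell$.

Suppose that $W(j)\ge D'=D+Nr'$ and $\|j-l\|_\infty\le r'$. Then $W(l)\ge D$ and $\|z(j)-z(l)\|_1\le2Nr'/D=\epsilon$. The two sites therefore choose the same index $i$ in some partition. By (5), $w_i(j)>D/(2N)\ge r'$. They lie in the same cube of grid $i$, and so they share a group.

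If $\ell>2ND'$, a single coordinate can be within $D'$ of the walls of only one grid. A site with $W<D'$ must then have $N$ different coordinates near walls.

For part (i), take $N=d+1$, $r'=2r$ and $\ell=\lfloor2ND'\rfloor+1$. No site has $W<D'$, which gives the required partitions. The statistical assertions follow from Theorems 2 and 4.

For the upper bound in part (ii), take $N=\nu(K)\le d$ and $r'=r$. When $q\ge\ell$, the fraction of values of one coordinate that lie within $D'$ of a wall is $O(1/\ell)$. Hence $|\mathcal E|\le Cp\ell^{-N}$. For $\ell\le2ND'$, the bound holds after increasing $C$.

*Lower bound.* Let $N=\nu(K)\le d$ and $T=N(N+1)(\ell+1)$. Consider a coordinate box of the form $\{0,\ldots,T\}^N$, with the other $d-N$ coordinates fixed. Suppose that any two of its sites at distance one share a group.

Map $z\in\mathbb S_{N+1}$ to the site $(\lfloor Tz_1\rfloor,\ldots,\lfloor Tz_N\rfloor)$. Points mapped into one group differ by less than $1/(N+1)$ in every coordinate. Each point has a coordinate of at least $1/(N+1)$. Every group met by the map can therefore be given an index $i$ such that $z_i>0$ throughout its preimage.

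Let $\lambda_k(z)$ be the index of the group of partition $k$ that contains the image of $z$. Points within distance $1/T$ have images at distance at most one, so this is a $(K,N+1)$-labelling. That contradicts the definition of $\nu(K)$.

Every such box thus contains an exposed site. For $q\ge T+1$, the lattice contains at least $p\{2(T+1)\}^{-N}$ disjoint boxes, which proves the lower bound.

If the groups instead have at most $\ell$ members, split them into components connected by steps of length one. The components have diameter less than $\ell$, and no pair at distance one is newly separated. The same argument applies. ∎

For Corollary 1, we have $u\le K(\ell+1)^d$. The lower bound on $R$ follows from Theorem 7(ii), Theorem 3 and the remark after it. For the upper bound, use Theorem 2 with $\gamma=\theta_0/(12\kappa\Delta^{3/2})$. Its exceptional event contributes at most one to the expected size. The last assertion follows from Theorem 5. ∎

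### S7. Proof of Proposition 1

Call a voxel near a junction if its distance from it is less than $2r$. Distinct junctions, and distinct parallel walls, are at least $5r$ apart. Let $\|j-l\|_\infty\le r$.

Suppose that neither voxel is near a junction, so that neither is moved. At most one wall separates them along each axis. If all three partitions separated them, a junction would lie within distance $r$ of $j$, a contradiction.

Now suppose that $j$ is near a junction. Both voxels are within $3r$ of it, and there the cube in partition $k$ is determined by the sign of $y_k$. If $l$ is also near the junction, both sign vectors have product $+1$ after the moves. They cannot differ in all three positions.

Otherwise $l$ is near no junction and is not moved. Some $k$ has $|y_k(l)|>2r$, so $y_k(j)$ has the same sign and $|y_k(j)|>r$. If $j$ is not moved in partition $k$, the voxels share a group there. If it is moved there, all three $|y_i(j)|$ exceed $r$, and the voxels share a group in each of the other two partitions.

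Finally, a cube of side $15r$ gains only voxels within distance $2r$ of it, which gives the diameter bound. ∎

## References

Antolín Camarena O, Carnero Bravo A. Homotopy type of the independence complex of some categorical products of graphs. 2023; arXiv:2307.12401.

Barut E, Fan J, Verhasselt A. Conditional sure independence screening. J Am Statist Assoc. 2016; 111:1266–77.

Chen Y, Tan Z, Xu H. Lower bounds on tree covers. 2025; arXiv:2508.10376.

Chen Y, Huang S, Tan Z, Xu H. Improved lower bounds on tree covers. 2026a; arXiv:2607.27264.

Chen Y, Tan Z, Xu H. Euclidean tree covers: sparse cover and Assouad–Nagata dimension. 2026b; arXiv:2612.50895.

Dempster AP. Covariance selection. Biometrics. 1972; 28:157–75.

Fan J, Lv J. Sure independence screening for ultrahigh dimensional feature space. J R Statist Soc B. 2008; 70:849–911.

Fan J, Song R. Sure independence screening in generalized linear models with NP-dimensionality. Ann Statist. 2010; 38:3567–604.

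Genovese CR, Jin J, Wasserman L, Yao Z. A comparison of the lasso and marginal regression. J Mach Learn Res. 2012; 13:2107–43.

Hall P, Jin J. Innovated higher criticism for detecting sparse signals in correlated noise. Ann Statist. 2010; 38:1686–732.

He K, Kang J, Hong HG, Zhu J, Li Y, Lin H, Xu H, Li Y. Covariance-insured screening. Comp Statist Data Anal. 2019; 132:100–14.

Jin J, Zhang CH, Zhang Q. Optimality of graphlet screening in high dimensional variable selection. J Mach Learn Res. 2014; 15:2723–72.

Kang J, Hong HG, Li Y. Partition-based ultrahigh-dimensional variable screening. Biometrika. 2017; 104:785–800.

Kibble WF. A two-variate gamma type distribution. Sankhyā. 1941; 5:137–50.

Kleitman DJ, Kwiatkowski DJ. A lower bound on the length of a sequence containing all permutations as subsequences. J Combin Theory A. 1976; 21:129–36.

Li KC, Duan N. Regression analysis under link violation. Ann Statist. 1989; 17:1009–52.

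Maekawa M. A $\sqrt N$ algorithm for mutual exclusion in decentralized systems. ACM Trans Comp Syst. 1985; 3:145–59.

Petruschka A, Petruschka N, Tzalik E. Almost tight bounds for tree covers. 2026; arXiv:2611.36129.

Vershynin R. High-Dimensional Probability. Cambridge University Press; 2018.

Vinci G, Dasarathy G, Allen GI. Graph quilting: graphical model selection from partially observed covariances. 2019; arXiv:1912.05573.

Wainwright MJ. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. IEEE Trans Info Theory. 2009; 55:5728–41.

Wang H. Forward regression for ultra-high dimensional variable screening. J Am Statist Assoc. 2009; 104:1512–24.
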